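# The Exact Stepsize Threshold for Faster than $O(1/t)$ Convergence in General Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large the stepsize of federated gradient tracking can be for smooth convex losses with arbitrary heterogeneity. Liu, Wang and Wang (2026a) proved $o(1/t)$ convergence with $\tau$ local steps when $\alpha<\min\{1/M,\,2/((5\tau-1)\bar L)\}$, where $M$ and $\bar L$ are the largest and the average local smoothness constants. For $\alpha\le 1/M$, we replace the second restriction by an explicit condition that is necessary and sufficient. When it holds, the iterates converge and the objective gap is $o(1/t)$ on every problem in the class. When it fails, the algorithm does not converge on some quadratic problem. For $L$-smooth clients, the stepsize $1/L$ is safe if and only if $\tau\le6$, and for every $\tau\ge7$ the critical stepsize lies between $6.828/(\tau L)$ and $6.83/(\tau L)$. This is more than 16 times the previous bound. We also show that server momentum improves the rate to $o(1/t^2)$ throughout the same stepsize range, with no extra communication.

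## 1 Introduction

In federated learning, clients take several local steps between exchanges with a server (McMahan et al., 2017). On non-IID data these steps pull the clients toward different minimizers. SCAFFOLD (Karimireddy et al., 2020), FedTrack (Mitra et al., 2021a) and FedLin (Mitra et al., 2021b) remove the resulting bias by correcting the local gradients, and attain $O(1/t)$ rates on smooth convex problems with exact gradients.

Liu et al. (2026a, Theorem 3) sharpened this to a last-iterate $o(1/t)$ rate for the gradient-tracking form of FedLin. They allow a larger stepsize and make no assumption on heterogeneity. Their proof bounds how far each client moves from the server model and treats the resulting gradient change as an error. This gives a sufficient stepsize condition, but does not say where convergence actually stops.

We locate that point. Our contributions are the following.

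- **An exact stepsize condition.** We give an explicit function $\Gamma$ such that, for $\alpha\le1/M$, the algorithm of Liu et al. converges on every smooth convex problem if and only if $\Gamma(\alpha)<2$. Under this condition the objective decreases monotonically, the gap is $o(1/t)$, and the iterates converge (Theorem 1).
- **Dependence on the global smoothness.** The condition uses the smoothness constant of the global loss, which can be $N$ times smaller than $\bar L$ when there are $N$ clients.
- **A sharp descent inequality.** We bound a client's loss at every point using only the endpoint of its local trajectory (Lemma 4). The resulting inequality (Lemma 2) shows that general convex losses have the same stability threshold as quadratics.
- **A faster rate on the same range.** With server momentum and unchanged clients, the gap is $o(1/t^2)$ and the iterates converge whenever $\Gamma(\alpha)<2$ (Theorem 2).

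## 2 Preliminaries

**Notations.** We use the Euclidean inner product and norm on $\mathbb R^n$. The all-ones vector is $\mathbf 1$ and the identity matrix is $I$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We set $0^0=1$.

### 2.1 Problem Settings

The $N$ clients solve
$$
\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x).
$$

**Assumption 1.** Each $f_i$ is $M$-smooth and $f$ is $L$-smooth, where $0<L\le M$.

**Assumption 2.** Each $f_i$ is convex, and the set $\mathcal X^*$ of minimizers of $f$ is nonempty.

Liu et al. (2026a) assume that each $f_i$ is $L_i$-smooth. Assumption 1 then holds with $M=\max_iL_i$ and $L=\bar L=\frac1N\sum_iL_i$, so it adds no restriction. It also permits any smaller valid $L$. We write $f^*=\min f$.

**Lemma 1** (see Lee & Wright, 2019). *A nonnegative, nonincreasing, summable sequence $\{\Delta_t\}$ satisfies $t\Delta_t\to0$.*

## 3 Convergence under non-IID Data

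### 3.1 Algorithm Description

Algorithm 1 is Algorithm 2 of Liu et al. (2026a), written with the tracking variable eliminated as in their Section 4.1.

> **Algorithm 1 (federated gradient tracking).** Input: $\bar x(1)$, local training period $\tau\ge1$, stepsize $\alpha$.
>
> For $t=1,2,\dots$, set $\bar x(t+1)=\mathcal T(\bar x(t))$, where one round $\mathcal T(x)$ is computed as follows.
>
> 1. The server broadcasts $x$, collects the gradients $\nabla f_i(x)$, and broadcasts $\nabla f(x)$.
> 2. Client $i$ sets $x_{i,0}=x$ and, for $k=0,\dots,\tau-1$, computes
> $$x_{i,k+1}=x_{i,k}-\alpha\big(\nabla f_i(x_{i,k})-\nabla f_i(x)+\nabla f(x)\big).$$
> 3. The server forms $\mathcal T(x)=\frac1N\sum_i x_{i,\tau}$.

### 3.2 Convergence Analysis

For $0<\alpha\le1/M$, define
$$
s=\tau\alpha M,\qquad \psi=1-(1-\alpha M)^\tau,\qquad \beta=s-\psi,\qquad \theta=L/M.
$$
Then $0<\psi\le1$ and $\beta\ge0$, with $\beta>0$ when $\tau\ge2$. Set
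$$
\Gamma(\alpha)=\max_{0\le p\le\theta}\,p\,(s-\beta p),\qquad \sigma=\min\Big\{\frac15,\ 1-\frac{\Gamma(\alpha)}2\Big\}. \tag{1}
$$
For $\tau\ge2$, the maximum is attained at $p=\min\{\theta,s/(2\beta)\}$.

**Theorem 1.** *Let $0<\alpha\le1/M$.*

*(i) If $\Gamma(\alpha)<2$, then under Assumptions 1 and 2 the iterates of Algorithm 1 converge to a point of $\mathcal X^*$, and $f(\bar x(t))$ is nonincreasing. For every $x^*\in\mathcal X^*$ and $t\ge1$,*
$$
f(\bar x(t))-f^*\le\frac1t\left(\frac{\|\bar x(1)-x^*\|^2}{2\alpha\tau}+\frac{f(\bar x(1))-f^*}{\sigma}\right).
$$
*Moreover, $\lim_{t\to\infty}t\,\{f(\bar x(t))-f^*\}=0$.*

*(ii) If $\Gamma(\alpha)\ge2$, then for every integer $N\ge\max\{2,M/L\}$ there are $N$ quadratic losses satisfying Assumptions 1 and 2, and an initial point, such that*
$$
f(\bar x(t))-f^*=(\Gamma(\alpha)-1)^{2(t-1)}\,\{f(\bar x(1))-f^*\}>0\qquad\text{for all }t.
$$
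*In particular, the gap does not tend to zero.*

Appendix B contains the proof. The next corollary, proved in Appendix D, makes the condition explicit. Call a stepsize *safe* if $f(\bar x(t))\to f^*$ for every problem satisfying Assumptions 1 and 2 with the given $L$ and $M$, and for every initial point.

**Corollary 1.** *For $0<\alpha\le1/M$, each of the following conditions implies $\Gamma(\alpha)<2$:*
$$
\text{(a) }\ \tau\le6;\qquad \text{(b) }\ \alpha\le\frac{2}{\tau L};\qquad \text{(c) }\ \alpha<\frac{4+2\sqrt2}{\tau M}.
$$
*If $\tau\ge3+2\max\{2,M/L\}$, then $\Gamma(\alpha)=2$ has a unique root $\alpha^*\in(0,1/M]$, and the set of all safe positive stepsizes is exactly $(0,\alpha^*)$. In particular, for $L=M$ and every $\tau\ge7$,*
$$
\frac{6.828}{\tau L}<\alpha^*<\frac{6.83}{\tau L}.
$$

The main step toward Theorem 1 is the following inequality. Write
$$
D(x)=\langle\nabla f(x),\,x-\mathcal T(x)\rangle .
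$$

**Lemma 2.** *Under Assumptions 1 and 2, if $0<\alpha\le1/M$, then for every $x$ we have $D(x)\ge0$ and*
$$
f(\mathcal T(x))\le f(x)-\sigma D(x).
$$

The proof, given in Appendix C, proceeds as follows. Normalize $M=1$ and let $v=-\nabla f(x)$. In one round, a client with zero curvature moves by $sv$, and a client with Hessian $I$ moves by $\psi v$. Lemma 4 shows that every convex client ends in the ball whose diameter joins these two displacements. It also bounds the client's loss, at any point, by an expression that is quadratic in its endpoint. This expression can be made concave in the endpoint, so it survives averaging by the server. Combining it with the smoothness of $f$ produces the constant $\Gamma(\alpha)$.

**Remark 1.** The threshold does not increase if $L$ is required to bound the average of the local constants $L_i$. If $\Gamma(\alpha)>2$, choose a rational $p=K/N\le\theta$ with $p(s-\beta p)>2$. On $\mathbb R$, give $K$ clients the loss $Mx^2/2$ and the others the zero loss. Then $\bar L=pM\le L$ and $\mathcal T(x)=(1-p(s-\beta p))x$, so the iterates diverge from every $x\ne0$.

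### 3.3 Comparison with Existing Results

Taking $L=\bar L$ in Corollary 1(b) shows that Theorem 1 contains Theorem 3 of Liu et al. (2026a), with $2/((5\tau-1)\bar L)$ enlarged to at least $2/(\tau\bar L)$. When all $L_i$ are equal and $\tau\ge7$, the admissible stepsize grows by a factor exceeding $3.414\,(5-1/\tau)>16$.

Using the global constant $L$ can give an unbounded gain. For $f_i(x)=\frac12x_i^2$ on $\mathbb R^N$, where $x_i$ is the $i$th coordinate, we have $M=\bar L=1$ and $L=1/N$. With $\tau=2N$, Corollary 1(b) allows $\alpha=1$, whereas the earlier theorem requires $\alpha<2/(10N-1)$.

**Table 1.** Stepsize bounds for convex $L$-smooth clients with exact gradients, unrestricted heterogeneity and $\tau\ge7$. The first three rows are as tabulated by Liu et al. (2026a).

| Result | Stepsize bound | Guarantee |
|---|---|---|
| Karimireddy et al. (2020) | $1/(81\tau L)$ | $O(1/t)$ |
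| Mitra et al. (2021a) | $1/(18\tau L)$ | $O(1/t)$ |
| Mitra et al. (2021b) | $1/(10\tau L)$ | $O(1/t)$ |
| Liu et al. (2026a) | $2/((5\tau-1)L)$ | $o(1/t)$, last iterate |
| Tovmasyan et al. (2026), at $\delta=L/2$ | $\sqrt2/(3\tau L)$ | $O(1/t)$, averaged iterate |
| **Theorem 1(i)** | $6.828/(\tau L)$ | $o(1/t)$, last iterate |
| **Theorem 2** (server momentum) | $6.828/(\tau L)$ | $o(1/t^2)$, last iterate |
| **Corollary 1** | any $\alpha\ge6.83/(\tau L)$ | Algorithm 1 can fail to converge |

Tovmasyan et al. (2026) study SCAFFOLD with corrections that are one round old, under an averaged Hessian dissimilarity bound $\delta$. They require $\alpha\le1/M$ and $\alpha\tau\delta\le1/(3\sqrt2)$, and prove rates that are tight up to constants. Without a similarity assumption, $\delta$ can equal $L/2$, which gives the entry in Table 1. Their result allows larger stepsizes when $\delta$ is small, and their method needs one exchange per round, while Algorithm 1 needs two.

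Liu et al. (2026b) obtain larger stepsizes through a different recursion, FedRecu. Wang & Wang (2026) tune the stepsize of DIGing with local updates on strongly convex losses by solving performance estimation problems numerically. To our knowledge, an exact threshold for Algorithm 1 on general convex losses was not previously known.

## 4 Convergence with Server Momentum

### 4.1 Algorithm Description

With identical clients, Algorithm 1 is constant-stepsize gradient descent. For that method no rate $O(1/t^{1+\epsilon})$ with $\epsilon>0$ holds in general (Lee & Wright, 2019), so a better exponent requires a change to the algorithm.

The server already knows the global gradient at the start of each round. It can therefore use a whole round as the descent step in the three-sequence acceleration scheme of Nesterov (2005) and Allen-Zhu & Orecchia (2017).

> **Algorithm 2 (server momentum).** Input: $\bar x(1)=z(1)$, $\tau$, $\alpha$. Set
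> $$\gamma=\frac{\sigma\alpha\tau}{2(1+\alpha\tau L)},\qquad b_t=\frac{t+2}3.$$
> For $t=1,2,\dots$, compute
> $$u(t)=\bar x(t)+\frac{z(t)-\bar x(t)}{b_t},\qquad \bar x(t+1)=\mathcal T(u(t)),\qquad z(t+1)=z(t)-\gamma b_t\nabla f(u(t)).$$

The client computation and the communication per round are the same as in Algorithm 1.

### 4.2 Convergence Analysis

**Theorem 2.** *Under Assumptions 1 and 2, let $0<\alpha\le1/M$ and $\Gamma(\alpha)<2$. The iterates $\bar x(t)$ of Algorithm 2 converge to a point of $\mathcal X^*$. For every $x^*\in\mathcal X^*$ and $t\ge2$,*
$$
f(\bar x(t))-f^*\le\frac{9\|\bar x(1)-x^*\|^2}{2\gamma(t+1)^2}.
$$
*Moreover, $\lim_{t\to\infty}t^2\{f(\bar x(t))-f^*\}=0$.*

Appendix E contains the proof.

**Remark 2.** For centralized accelerated methods, the $o(1/t^2)$ rate is due to Attouch & Peypouquet (2016), and convergence of the iterates to Chambolle & Dossal (2015); see also Peng et al. (2023). Our proof adapts their energy arguments. The new ingredient is Lemma 2, which permits heterogeneous local steps over the whole range $\Gamma(\alpha)<2$. We do not claim a better constant than centralized acceleration.

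## 5 Conclusion

For $\alpha\le1/M$, federated gradient tracking converges on all smooth convex problems exactly when $\Gamma(\alpha)<2$. In that range the objective gap is $o(1/t)$, and server momentum improves it to $o(1/t^2)$. When $\tau\ge3+2\max\{2,M/L\}$, the characterization covers every positive stepsize. For shorter local training periods with $\Gamma(1/M)<2$, we have not determined which stepsizes above $1/M$ are safe. Our results assume exact gradients and full participation.

## A Supporting Lemmas

**Lemma 3** (Nesterov, 2004, Theorem 2.1.5). *If $h$ is convex and $K$-smooth on $\mathbb R^n$, then for all $d,d'$,*
$$
\frac1{2K}\|\nabla h(d')-\nabla h(d)\|^2\le h(d')-h(d)-\langle\nabla h(d),d'-d\rangle\le\frac K2\|d'-d\|^2.
$$

**Normalization.** Dividing every loss by $M$ and replacing $\alpha$ by $a=\alpha M$ leaves $\mathcal T$, $s$, $\psi$, $\beta$, $\theta$ and $\Gamma$ unchanged. Lemmas 2 and 5 and Theorem 1(ii) are invariant under this rescaling. In their proofs we therefore take
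$$
M=1,\qquad L=\theta,\qquad \alpha=a\in(0,1],\qquad s=a\tau.
$$

For a round starting at $x$, put $v=-\nabla f(x)$, $d_{i,k}=x_{i,k}-x$, and
$$
h_i(d)=f_i(x+d)-f_i(x)-\langle\nabla f_i(x),d\rangle .
$$
Each $h_i$ is convex, $1$-smooth and nonnegative, with $h_i(0)=0$ and $\nabla h_i(0)=0$. The round becomes
$$
d_{i,0}=0,\qquad d_{i,k+1}=d_{i,k}+a\big(v-\nabla h_i(d_{i,k})\big),\qquad m:=\mathcal T(x)-x=\frac1N\sum_id_{i,\tau}.
$$
In this notation $D(x)=\langle v,m\rangle$.

**Lemma 4.** *Let $h$ be convex and $1$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Let $0<a\le1$, $d_0=0$, and $d_{k+1}=d_k+a(v-\nabla h(d_k))$. Then there is a vector $y$ such that*
$$
d_\tau=\psi v+\beta y,\qquad \langle v-y,y\rangle\ge0, \tag{2}
$$
*and, for all $e\in\mathbb R^n$ and $0\le\mu\le\beta$,*
$$
h(e)\le\mu\langle v-y,y\rangle+\tfrac12\|e-\mu y\|^2. \tag{3}
$$

The proof adds weighted interpolation inequalities, as in performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). Its change of variables comes from viewing $h$ as a Moreau envelope (Moreau, 1965).

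*Proof.* If $\tau=1$, then $\psi=a$ and $\beta=0$, and $y=0$ works by Lemma 3. Assume $\tau\ge2$.

**Step 1: a change of variables.** Define
$$
G(d)=\nabla h(d),\qquad r(d)=d-G(d),\qquad E(d)=h(d)-\tfrac12\|G(d)\|^2.
$$
Expanding the square in the left inequality of Lemma 3 gives
$$
E(d')\ge E(d)+\langle G(d),r(d')-r(d)\rangle\qquad\text{for all }d,d'. \tag{4}
$$
Write $G_k,r_k,E_k$ for the values at $d_k$. All three vanish at $k=0$. Taking $d=0$ in (4) shows that $E_k\ge0$.

**Step 2: one local step.** For $k\ge1$, let $w_k=(r_k-r_{k-1})/a$. Applying (4) to $d_{k-1}$ and $d_k$ in both orders gives
$$
a\langle G_{k-1},w_k\rangle\le E_k-E_{k-1}\le a\langle G_k,w_k\rangle .
$$
In particular, $\langle G_k-G_{k-1},w_k\rangle\ge0$. The recursion reads $aw_k+G_k-G_{k-1}=a(v-G_{k-1})$, or equivalently
$$
a(v-w_k)=aG_k+(1-a)(G_k-G_{k-1}).
$$
Take the inner product with $w_k$. Since $a\le1$, we obtain
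$$
E_k-E_{k-1}\le a\langle v-w_k,w_k\rangle. \tag{5}
$$

**Step 3: the endpoint.** The recursion can also be written as $d_{k+1}=(1-a)d_k+av+ar_k$. Hence
$$
d_\tau=\psi v+\sum_{k=1}^{\tau-1}c_kr_k,\qquad c_k=a(1-a)^{\tau-1-k}\ge0.
$$
For $1\le j\le\tau-1$, let $W_j=\sum_{k=j}^{\tau-1}c_k=1-(1-a)^{\tau-j}\in[0,1]$. These weights satisfy
$$
\sum_{j=1}^{\tau-1}aW_j=a\tau-a\sum_{l=0}^{\tau-1}(1-a)^l=s-\psi=\beta .
$$
Thus $y=\beta^{-1}\sum_{j=1}^{\tau-1}aW_jw_j$ is a convex combination of the $w_j$. Since $r_k=a\sum_{j\le k}w_j$, we have $\sum_kc_kr_k=\beta y$. This proves the identity in (2).

By (5) and the concavity of $w\mapsto\langle v-w,w\rangle$,
$$
0\le\sum_{k=1}^{\tau-1}c_kE_k=\sum_{j=1}^{\tau-1}W_j(E_j-E_{j-1})\le\sum_{j=1}^{\tau-1}aW_j\langle v-w_j,w_j\rangle\le\beta\langle v-y,y\rangle. \tag{6}
$$
This proves the inequality in (2).

**Step 4: the value at an arbitrary point.** Taking $d=e$ and $d'=d_k$ in (4) gives
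$$
h(e)\le E_k+\langle G(e),e-r_k\rangle-\tfrac12\|G(e)\|^2 .
$$
Give this inequality the weight $\mu c_k/\beta$ for $1\le k\le\tau-1$. These weights sum to $\mu W_1/\beta\le1$. Assign the remaining weight to $k=0$ and add. By (6),
$$
h(e)\le\mu\langle v-y,y\rangle+\langle G(e),e-\mu y\rangle-\tfrac12\|G(e)\|^2.
$$
The last two terms sum to at most $\frac12\|e-\mu y\|^2$, which proves (3). ∎

The next lemma treats the local steps as gradient descent on the corrected objective of Shamir et al. (2014). Tovmasyan et al. (2026) use the same viewpoint.

**Lemma 5.** *Under Assumptions 1 and 2, if $0<\alpha\le1/M$, then for all $x,u\in\mathbb R^n$,*
$$
\|\mathcal T(x)-u\|^2\le\|x-u\|^2+2\alpha\tau\{f(u)-f(x)+D(x)\}, \tag{7}
$$
$$
D(x)\ge\frac{\alpha\tau}{2(1+\alpha\tau L)}\|\nabla f(x)\|^2,\qquad \|\mathcal T(x)-x\|\le\alpha\tau\|\nabla f(x)\|. \tag{8}
$$

*Proof.* Client $i$ runs gradient descent with stepsize $a\le1$ on the convex $1$-smooth function $\phi_i(d)=h_i(d)-\langle v,d\rangle$. By Lemma 3,
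$$
\phi_i(d_{i,k+1})\le\phi_i(d_{i,k})-\tfrac a2\|\nabla\phi_i(d_{i,k})\|^2.
$$
Let $e=u-x$. Using this decrease and convexity,
$$
\begin{aligned}
\|d_{i,k+1}-e\|^2-\|d_{i,k}-e\|^2
&=2a\langle\nabla\phi_i(d_{i,k}),e-d_{i,k}\rangle+a^2\|\nabla\phi_i(d_{i,k})\|^2\\
&\le2a\{\phi_i(e)-\phi_i(d_{i,k+1})\}.
\end{aligned}
$$
For $k<\tau$ we have $\phi_i(d_{i,k+1})\ge\phi_i(d_{i,\tau})\ge-\langle v,d_{i,\tau}\rangle$, because $h_i\ge0$. Summing over $k$ gives
$$
\|d_{i,\tau}-e\|^2\le\|e\|^2+2s\{\phi_i(e)+\langle v,d_{i,\tau}\rangle\}.
$$
Average over $i$. Since $\frac1N\sum_i\phi_i(e)=f(u)-f(x)$ and the squared norm is convex, (7) follows.

Now take $u=x+v/\theta$. Lemma 3 gives $f(u)-f(x)\le-\|v\|^2/(2\theta)$, so (7) implies
$$
\|m\|^2-\frac{2D(x)}\theta\le-\frac{s\|v\|^2}\theta+2sD(x).
$$
Dropping $\|m\|^2$ gives the first inequality in (8).

Finally, the inequality in (2) implies $\|y\|\le\|v\|$. Hence $\|d_{i,\tau}\|\le(\psi+\beta)\|v\|=s\|v\|$ for every client, which gives the second inequality in (8). ∎

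## B Proof of Theorem 1

**Part (i).** As in Lee & Wright (2019) and Liu et al. (2026a), we show that the gap is monotone and summable. Let $\Delta_t=f(\bar x(t))-f^*$ and $R_t=\|\bar x(t)-x^*\|$. Since $\Gamma(\alpha)<2$, we have $\sigma>0$, and Lemma 2 gives
$$
0\le\sigma D(\bar x(t))\le\Delta_t-\Delta_{t+1}.
$$
Thus $\Delta_t$ is nonincreasing. Substituting into (7) with $u=x^*$ gives
$$
\Delta_t\le\Phi_t-\Phi_{t+1},\qquad \Phi_t=\frac{R_t^2}{2\alpha\tau}+\frac{\Delta_t}\sigma .
$$
Consequently $t\Delta_t\le\sum_{j\ge1}\Delta_j\le\Phi_1$, which is the stated bound. Lemma 1 gives $t\Delta_t\to0$.

The sequence $\Phi_t$ is nonincreasing, so the iterates are bounded and have a cluster point $x^\infty$. Since $\Delta_t\to0$, this point lies in $\mathcal X^*$. Choose $x^*=x^\infty$. Then $\Phi_t$ tends to zero along a subsequence, and hence along the whole sequence. Therefore $\bar x(t)\to x^\infty$.

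**Part (ii).** Use the normalization of Appendix A. Since $2\le\Gamma\le s\le\tau$, we have $\beta>0$. The maximizer $p=\min\{\theta,s/(2\beta)\}$ in (1) satisfies
$$
1/N\le\min\{\theta,1/2\}\le p\le1.
$$
Define the $N\times N$ matrix
$$
Q=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^\top,\qquad \kappa=\frac{Np-1}{N-1}\in[0,1].
$$
It is positive semidefinite and has unit diagonal. Its largest eigenvalue is $Np$, with eigenvector $\mathbf 1$. The columns $\nu_i$ of $Q^{1/2}$ are therefore unit vectors, and the projections $\Pi_i=\nu_i\nu_i^\top$ sum to $Q$.

Let $f_i(x)=\frac12\langle\nu_i,x\rangle^2$ on $\mathbb R^N$. Each $f_i$ is convex and $1$-smooth. The global loss has Hessian $Q/N$, of norm $p\le\theta$, and attains its minimum $f^*=0$ at the origin. Both assumptions hold.

The usual geometric series for local steps on quadratics (see Charles & Konečný, 2021) gives
$$
d_{i,\tau}=a\sum_{k=0}^{\tau-1}(I-a\Pi_i)^kv=(sI-\beta\Pi_i)v,\qquad m=\Big(sI-\frac{\beta}{N}Q\Big)v .
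$$
If $x$ is a multiple of $\mathbf 1$, then $v=-px$ and $m=-p(s-\beta p)x=-\Gamma x$. Starting from $\bar x(1)=\mathbf 1$, we obtain $\bar x(t)=(1-\Gamma)^{t-1}\mathbf 1$. Since $f(\mathbf 1)=Np/2>0$, the claim follows. ∎

## C Proof of Lemma 2

Use the normalization of Appendix A. Write $D=D(x)$ and
$$
H=\frac1N\sum_ih_i(m)=f(\mathcal T(x))-f(x)+D.
$$
It suffices to show that $D\ge0$ and
$$
2H\le\max\{8/5,\ \Gamma\}\,D. \tag{9}
$$

**Averaging over clients.** Let $y_i$ be the vector given by Lemma 4 for client $i$, and set
$$
y=\frac1N\sum_iy_i,\qquad q=v-y,\qquad P=\langle q,y\rangle .
$$
Then $m=\psi v+\beta y=\psi q+sy$. By (2) and concavity, $P\ge0$. Completing the square gives $P\le\|v\|^2/4$.

Fix $0\le\mu\le\beta$. Because $\langle v-y_i,y_i\rangle\ge0$, inequality (3) at $e=m$ implies
$$
2h_i(m)\le\max\{2\mu,\mu^2\}\langle v-y_i,y_i\rangle+\|m-\mu y_i\|^2 .
$$
With $m$ held fixed, the right side is concave in $y_i$, since the coefficient of $\|y_i\|^2$ is nonpositive. Jensen's inequality gives
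$$
2H\le\max\{2\mu,\mu^2\}\,P+\|m-\mu y\|^2\qquad(0\le\mu\le\beta). \tag{10}
$$
The $\theta$-smoothness of $f$ gives a second bound,
$$
2H\le\theta\|m\|^2. \tag{11}
$$

We also need three relations that follow directly from the expressions for $m$:
$$
D=\psi\|v\|^2+\beta(P+\|y\|^2)\ge\psi\|v\|^2\ge0, \tag{12}
$$
$$
D=\psi\|q\|^2+(s+\psi)P+s\|y\|^2, \tag{13}
$$
$$
sD-\|m\|^2=\langle sv-m,m\rangle=\beta(\psi\|q\|^2+sP)\ge0. \tag{14}
$$

We now prove (9) in four cases. The threshold arises in the last one.

**Case 1: $\beta\le\psi$.** Take $\mu=\beta\le1$ in (10). By (12),
$$
2H\le2\beta P+\psi^2\|v\|^2\le\tfrac32\psi\|v\|^2\le\tfrac32D .
$$

**Case 2: $\beta>\psi$ and $s\le4$.** Here $\mu=s/2\le\min\{\beta,2\}$ is allowed in (10), so
$$
2H\le sP+\big\|\psi q+\tfrac s2y\big\|^2=\psi^2\|q\|^2+s(1+\psi)P+\tfrac{s^2}4\|y\|^2 .
$$
We have $\psi^2\le\psi$ and $s^2/4\le s$. Also $s\psi=\frac35s\psi+\frac25s\psi\le\frac35s+\frac85\psi$, which gives $s(1+\psi)\le\frac85(s+\psi)$. Comparing term by term with (13) yields $2H\le\frac85D$.

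**Case 3: $s>4$ and $\beta\theta\le\psi$.** Then $\beta>3$ and $\theta<1/3$, so $\theta s=\theta\beta+\theta\psi\le4/3$. By (11) and (14), $2H\le\theta sD\le\frac43D$.

**Case 4: $s>4$ and $\beta\theta>\psi$.** Let
$$
p=\min\Big\{\theta,\frac s{2\beta}\Big\},\qquad \mu=s-\beta p,
$$
so that $\Gamma=p\mu$. Since $\psi<\beta p\le s/2$, we have $2<s/2\le\mu<\beta$. Thus (10) applies with coefficient $\mu^2$.

Put $\xi=y-(1-p)v$. Then
$$
m=\mu v+\beta\xi,\qquad m-\mu y=p\mu v+(\beta-\mu)\xi,
$$
$$
P=p(1-p)\|v\|^2+(2p-1)\langle v,\xi\rangle-\|\xi\|^2,\qquad \Gamma D=p\mu^2\|v\|^2+p\mu\beta\langle v,\xi\rangle .
$$
Substitution into (10) gives
$$
2H-\Gamma D\le\mu(\beta p-\mu)\langle v,\xi\rangle+\beta(\beta-2\mu)\|\xi\|^2. \tag{15}
$$

If $p=s/(2\beta)$, then $\mu=\beta p=s/2$. The right side of (15) equals $-\beta\psi\|\xi\|^2\le0$, as required.

Otherwise $p=\theta$, and (11) gives
$$
2H-\Gamma D\le p\mu\beta\langle v,\xi\rangle+p\beta^2\|\xi\|^2. \tag{16}
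$$
Let $\omega=\beta p/\mu\in(0,1]$. Add $\omega$ times (15) to $1-\omega$ times (16). The coefficient of $\langle v,\xi\rangle$ is
$$
\beta p(\beta p-\mu)+(\mu-\beta p)p\beta=0.
$$
What remains is
$$
2H-\Gamma D\le\frac{p\beta^2}\mu(\beta-\mu-\beta p)\|\xi\|^2=-\frac{p\beta^2\psi}{\mu}\|\xi\|^2\le0 .
$$
This proves (9) in every case. ∎

## D Proof of Corollary 1

Write $p(s-\beta p)=p\{(1-p)s+p\psi\}$. Both $s$ and $\psi$ are continuous and strictly increasing in $\alpha\in(0,1/M]$. Hence $\Gamma$ is continuous and strictly increasing, and it tends to zero as $\alpha\to0$. At $\alpha=1/M$ we have $s=\tau$ and $\psi=1$.

**(a)** If $\tau=1$, then $\Gamma\le1$. If $2\le\tau\le6$, then
$$
\Gamma(\alpha)\le\Gamma(1/M)\le\frac{\tau^2}{4(\tau-1)}\le\frac95 .
$$

**(b)** By (a), we may assume $\tau\ge2$. Then $\beta>0$, so $\Gamma<\theta s=\alpha\tau L\le2$.

**(c)** If $s\le2$, then $\Gamma\le\max_{0\le p\le1}p(2-p)=1$. If $2<s<4+2\sqrt2$, then
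$$
\Gamma\le\frac{s^2}{4\beta}\le\frac{s^2}{4(s-1)}<2 .
$$

**The threshold.** Suppose $\tau\ge3+2\max\{2,M/L\}$. Let $p=\min\{\theta,1/2\}$, so that $\tau\ge3+2/p$. Then
$$
\Gamma(1/M)\ge p(1-p)\tau+p^2\ge(3p+2)(1-p)+p^2=2+p(1-2p)\ge2 .
$$
Thus $\alpha^*$ exists and is unique. By Theorem 1, every stepsize in $(0,\alpha^*)$ is safe and $\alpha^*$ is not.

For any $\alpha>\alpha^*$, including $\alpha>1/M$, multiply the losses in the counterexample for $\alpha^*$ by $\alpha^*/\alpha<1$. The assumptions still hold. With stepsize $\alpha$, the iterates are the same nonconvergent iterates as before, so $\alpha$ is not safe.

**The case $L=M$, $\tau\ge7$.** By (c), at $\alpha=\alpha^*$ we have $s\ge4+2\sqrt2>6.828$. Then $s/(2\beta)\le1=\theta$, so $\Gamma=2$ reads $s^2=8(s-\psi)$. Since $\psi\ge1-e^{-s}$,
$$
s=4+\sqrt{16-8\psi}\le4+\sqrt{8+8e^{-6.828}}<4+\sqrt{8.0087}<6.83 .\qquad∎
$$

## E Proof of Theorem 2

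Write
$$
\Delta_t=f(\bar x(t))-f^*,\qquad g_t=\nabla f(u(t)),\qquad m_t=\bar x(t+1)-u(t),\qquad A_t=b_t(b_t-1)=\frac{(t+2)(t-1)}9 .
$$
Lemma 2 and (8) give
$$
f(\bar x(t+1))\le f(u(t))-\gamma\|g_t\|^2,\qquad \|m_t\|\le\alpha\tau\|g_t\|. \tag{17}
$$

**Step 1: the $O(1/t^2)$ bound and summability.** The definition of $u(t)$ gives
$$
z(t)-x^*=(b_t-1)(u(t)-\bar x(t))+(u(t)-x^*).
$$
By convexity and (17),
$$
\langle g_t,z(t)-x^*\rangle\ge b_t\{f(u(t))-f^*\}-(b_t-1)\Delta_t\ge b_t\Delta_{t+1}+\gamma b_t\|g_t\|^2-(b_t-1)\Delta_t .
$$
Define $V_t=A_t\Delta_t+\|z(t)-x^*\|^2/(2\gamma)$. Expanding the update of $z$ and inserting the last inequality yields
$$
b_t^2\Delta_{t+1}+\frac{\|z(t+1)-x^*\|^2}{2\gamma}+\frac{\gamma b_t^2}2\|g_t\|^2\le V_t. \tag{18}
$$
Since $b_t^2-A_{t+1}=(t+4)/9$, this is the same as
$$
V_{t+1}+\frac{t+4}9\Delta_{t+1}+\frac{\gamma b_t^2}2\|g_t\|^2\le V_t .
$$
Thus $V_t$ is nonincreasing, with $V_1=\|\bar x(1)-x^*\|^2/(2\gamma)$. Inequality (18) now gives $\Delta_{t+1}\le V_1/b_t^2$, which is the stated bound. Summation also gives
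$$
\sum_tt\Delta_t<\infty,\qquad \sum_tt^2\|g_t\|^2<\infty. \tag{19}
$$

**Step 2: boundedness.** By (17), (19) and the Cauchy–Schwarz inequality, $\sum_t\|m_t\|<\infty$. From $V_t\le V_1$ we have $\|z(t)-x^*\|\le\|\bar x(1)-x^*\|$. The point $u(t)$ is a convex combination of $\bar x(t)$ and $z(t)$, so induction gives
$$
\|\bar x(t)-x^*\|\le\|\bar x(1)-x^*\|+\sum_{j<t}\|m_j\| .
$$
Hence $\bar x(t)$ and $\zeta_t=z(t)-\bar x(t)$ are bounded.

**Step 3: the $o(1/t^2)$ rate.** The updates give $\zeta_{t+1}+m_t=(1-1/b_t)\zeta_t-\gamma b_tg_t$. Square this identity and use $(1-1/b_t)^2\le1-1/b_t$ to obtain
$$
\frac{\|\zeta_{t+1}\|^2}{2\gamma}\le\Big(1-\frac1{b_t}\Big)\frac{\|\zeta_t\|^2}{2\gamma}-(b_t-1)\langle g_t,\zeta_t\rangle+\frac{\gamma b_t^2}2\|g_t\|^2+\frac{\|\zeta_{t+1}\|\|m_t\|}\gamma .
$$
By (17) and convexity, $\Delta_{t+1}\le\Delta_t+\langle g_t,\zeta_t\rangle/b_t$. Multiply this by $A_t\ge0$ and add it to the preceding inequality. The inner products cancel. With $U_t=A_t\Delta_t+\|\zeta_t\|^2/(2\gamma)$, the result is
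$$
U_{t+1}\le U_t-\frac{\|\zeta_t\|^2}{2\gamma b_t}+\varepsilon_t,\qquad
\varepsilon_t=\frac{2t+2}9\Delta_{t+1}+\frac{\gamma b_t^2}2\|g_t\|^2+\frac{\|\zeta_{t+1}\|\|m_t\|}\gamma .
$$
Steps 1 and 2 show that $\sum_t\varepsilon_t<\infty$. Since $U_t\ge0$, it follows that $U_t$ converges and that $\sum_t\|\zeta_t\|^2/b_t<\infty$. Together with (19), this gives $\sum_tU_t/b_t<\infty$. As $\sum_t1/b_t=\infty$, the limit of $U_t$ must be zero. Therefore $t^2\Delta_t\to0$ and $\zeta_t\to0$.

**Step 4: convergence of the iterates.** The bounded sequence $\bar x(t)$ has a cluster point $x^\infty$, which lies in $\mathcal X^*$ because $\Delta_t\to0$. Take $x^*=x^\infty$ in the definition of $V_t$. By Step 3, $V_t$ tends to zero along a subsequence. It is nonincreasing, so $V_t\to0$. Hence $z(t)\to x^\infty$, and $\bar x(t)=z(t)-\zeta_t\to x^\infty$. ∎
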